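# Exactly Safe Policy Improvement via Monte Carlo Search: Near-Optimal Rates at Every Simulation Budget

Claude

*Autonomous unpublished manuscript*

Safe Policy Improvement with Baseline Bootstrapping (SPIBB) computes a policy that is at least as good as the baseline in a model estimated from data. Its online version, MCTS-SPIBB, handles large domains, but its safety is established only in the limit of infinitely many simulations. In this paper, we propose PC-SPIBB, an online planner that is exactly safe in the model at every simulation budget $m$. At fixed depth $D$, with at most $K$ non-bootstrapped actions per state, its loss with respect to SPIBB is $\tilde O\big(\sqrt{K^{D-1}(K+\ln(1/\eta))/m}\big)$, where $\eta$ is the smallest conditional baseline probability of a non-bootstrapped action. This bound does not depend on action gaps, the number of states, or the number of bootstrapped actions. On each fixed instance, the loss decays faster than every power of $m$. We also prove a lower bound that matches up to logarithmic factors, and we determine the budget needed for every intermediate safety tolerance.

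## 1 Introduction

Safe policy improvement seeks a policy that can replace a baseline without degrading its performance (Thomas et al. 2015). SPIBB (Laroche et al. 2019) copies the baseline on state-action pairs that are rare in the data and optimizes the remaining choices in an estimated model. Exact optimization cannot lose to the baseline in that model, but it is too expensive in large domains.

Castellini et al. (2023) and Bianchi et al. (2025) therefore replace it with Monte Carlo Tree Search (MCTS). Their main result (Bianchi et al. 2025, Theorem 3.2) concerns a tree of depth $D$ with $L$ bootstrapped and $K$ non-bootstrapped actions per state. It bounds the bias of the value estimated by MCTS-SPIBB after $m$ simulations by

$$O\!\left(\frac{L^DKD\ln m+L^DK^D}{m}\right),\tag{1}$$

with hidden constants that depend on the action gaps. This does not give safety at a finite budget. Indeed, Section 4.9.2 of that paper leaves the trade-off between budget, approximation error and safety as an open problem.

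A faster convergence rate alone cannot solve this problem, because the baseline may be closer to optimal than the search can resolve. Adding a confidence test is not enough either. The test accepts a bad action with some small probability, and this already causes a loss when the baseline is nearly optimal.

Our planner, Placebo-Calibrated SPIBB (PC-SPIBB), compares its search with a *placebo* search in which the signal is replaced by fair coins. When all actions are equally good, the probability that this comparison accepts the searched action is known exactly, so the planner can cancel its effect. In other cases, the remaining error is dominated by the gain of a simple fallback rule.

This work makes three contributions:

- *i)* An online planner that is both exactly safe and near-optimal, with a deterministic budget independent of $L$, the number of states and the gaps. It covers stochastic transitions and discounting (Theorem 3.1).
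- *ii)* A guarantee for every $m$, which replaces the rate $\ln m/m$ in (1) with $m^{-\ln m}$ on fixed instances and gives $\tilde O(m^{-1/2})$ uniformly over instances (Theorem 3.2).
- *iii)* The minimax trade-off between budget, accuracy and safety at fixed depth, up to logarithmic factors (Theorem 3.3).

A change of planner is necessary, since MCTS-SPIBB itself can be unsafe at every finite budget (Proposition 3.4).

## 2 Background

This section fixes the model and the notion of safety.

### 2.1 Markov Decision Processes

We consider finite episodic Markov Decision Processes (MDPs). An action either leads to a next state or ends the episode with a random payoff in $[0,1]$. The values $V^\pi$ and $Q^\pi$ are expected payoffs. We assume a known function $\tau:S\to[1,H]$ such that the substochastic transition kernel $T$ satisfies

$$\sum_{s'}T(s'\mid s,a)\,\tau(s')\le\tau(s)-1.\tag{2}$$

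This covers two settings.

- *Depth-$D$ instances.* States lie in $D$ layers, $\tau(s)$ counts the remaining layers, and $H=D$. The trees in (1) are a special case.
- *Discounted MDPs.* Rescale the rewards to $[0,1]$. At each step, end the episode with probability $1-\gamma$ and pay the current reward. Values are then $1-\gamma$ times the discounted values, and $\tau\equiv H=1/(1-\gamma)$.

### 2.2 Safe Policy Improvement with Baseline Bootstrapping

The MDP above is the model estimated from a dataset collected by a baseline $\pi_0$. An action is *bootstrapped* at $s$ if it was observed there fewer than $N_\wedge\ge1$ times. We call the other actions *free*. Each state has at most $K$ free actions, where $K\ge2$.

The class $\Pi_0$ consists of the policies that agree with $\pi_0$ on bootstrapped actions. SPIBB computes an optimal policy in $\Pi_0$, whose values we denote by $V^\star$ and $Q^\star$.

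Let $p(s)$ be the baseline's total probability of free actions, and let $\beta(s,a)=\pi_0(s,a)/p(s)$ for free $a$. The baseline has played every free action, so $\beta>0$. We fix $\eta\in(0,1/K]$ with $\beta\ge\eta$. One pass over the data gives such a number.

A policy in $\Pi_0$ can be executed by tossing a coin with heads probability $p(s)$. On tails, it draws a bootstrapped action in proportion to $\pi_0$. On heads, it makes a *free decision*.

Let $\omega_d$ be the largest probability, over starting states and strategies, that an episode starting with a free decision contains more than $d$ free decisions. Thus $\omega_D=0$ at depth $D$, and $\omega_d\le\gamma^d$ under discounting.

Finally, $\Delta$ is the smallest positive gap $\max_bQ^\star(s,b)-Q^\star(s,a)$ among free actions, with $\Delta=1$ if there is none.

### 2.3 Online Planning

A *simulation* starts at a state already seen in the current search. It follows actions chosen by the planner until the planner stops it or the episode ends, so it reveals at most one payoff.

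A *planner with budget $m$* receives a state, runs at most $m$ simulations, and returns an action. It can read $\pi_0$, $\tau$ and the free actions at the states it sees, and it uses fresh randomness at every call. Its policy $\pi(s,a)$ is the probability of returning $a$ at $s$, and we require $\pi\in\Pi_0$.

The planner is *$\epsilon$-optimal* if $V^\pi\ge V^\star-\epsilon$ in every state. It is *$\zeta$-safe* if $V^\pi\ge V^{\pi_0}-\zeta$ in every state, and *exactly safe* if this holds with $\zeta=0$.

## 3 Exactly Safe Policy Improvement via Calibrated Search

We first describe PC-SPIBB, then give its complexity and its guarantees. From now on, sums and maxima over actions range over free actions. For a state $x$ with $p(x)>0$, define

$$v^0(x)=\sum_a\beta(x,a)Q^{\pi_0}(x,a),$$

$$\alpha(x,a)=Q^{\pi_0}(x,a)-v^0(x),\qquad g(x,a)=Q^\star(x,a)-v^0(x).$$

Thus $\alpha$ is the baseline's advantage function, and $g(x,a)$ is the best gain available after playing $a$. The planner finds a candidate with large $g$ and tests whether its gain exceeds a threshold.

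### 3.1 Algorithm

The parameters are $0<\epsilon\le1$ and $0<\delta\le\epsilon/2$. Put

$$\theta=\epsilon/H,\qquad t(x)=\theta(\tau(x)-1),$$

and choose $d\ge1$ with $\omega_d\le\theta/16$.

**Probes.** A *probe* of $(x,a)$ uses three independent simulations.

1. Play $a$ and run until the next free decision. Call its state $y$, with $y=\bot$ if the episode ends first.
2. Play $a$ and then follow $\pi_0$, obtaining a payoff $Y$.
3. Play $a'\sim\beta(x,\cdot)$ and then follow $\pi_0$, obtaining a payoff $Y'$.

The probe returns $y$ and a sign $R\in\{-1,1\}$ that equals $1$ with probability $(1+Y-Y')/2$. Hence $\mathbb ER=\alpha(x,a)$, and $R$ is independent of $y$. A *placebo probe* returns $y$ and an independent fair sign.

**Estimator.** We use a multilevel Monte Carlo recursion in the style of Beck et al. (2023). Let

$$k_0=\lceil\log_2(32/\theta)\rceil,\qquad\xi=\frac d{d+k_0},\qquad\rho=1+\xi,\qquad\kappa=1+\log_2K.$$

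Set $\hat g_{h,k}(y)=0$ if $h=0$, $k=0$ or $y=\bot$. Otherwise, set $\hat g_{h,k}(y)=\max_a\hat g_{h,k}(y,a)$, where

$$\hat g_{h,k}(x,a)=\sum_{j=0}^{k+2}\frac1{n_{k,j}}\sum_{i=1}^{n_{k,j}}\Xi_{j,i},\qquad n_{k,j}=\left\lceil\frac{72\kappa}{\xi}(4\rho)^{k+2-j}\right\rceil.\tag{3}$$

Each $\Xi_{j,i}$ uses a fresh probe $(y,R)$ of $(x,a)$ and fresh recursive calls. It equals $R$ if $j=0$, and $\hat g_{h-1,j}(y)-\hat g_{h-1,j-1}(y)$ otherwise.

We write $G(x,a)$ for a run of $\hat g_{d,k_0}(x,a)$, and $G^\circ(x,a)$ for a run that uses only placebo probes. By Lemma A.3, each run makes at most

$$N=K^{d-1}\left(\frac H\epsilon\right)^2\left[C_0\,(\ln K)\left(1+\frac{\ln(H/\epsilon)}d\right)^2\right]^d\tag{4}$$

probes, where $C_0$ is a universal constant.

**Decision rule.** Let $n_1$ be the least odd integer that is at least $3\ln(2KH/\delta)$, and let

$$n=\left\lceil15\ln\frac{200H}{\eta\delta}+15d\ln\frac{2N}\eta\right\rceil.\tag{5}$$

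Let $u$ be the probability that $n$ independent fair signs sum to at least $n/2$. We write $\mathbf 1_a$ for the point mass at $a$.

**Algorithm 1: PC-SPIBB at state $x$**

1. With probability $1-p(x)$, return a bootstrapped action drawn in proportion to $\pi_0(x,\cdot)$.
2. *Candidate.* For each free $a$, take the median of $n_1$ runs of $G(x,a)$. Let $\hat a$ maximize it.
3. *Fallback.* Draw $b\sim\beta(x,\cdot)$ and simulate $b$ followed by $\pi_0$, obtaining $Y$. With probability $1-Y$, redraw $b\sim\beta(x,\cdot)$.
4. *Test.* For $i=1,\dots,n$, toss a fair coin.
   - On heads, set $Z_i=1$ if a fresh $G(x,\hat a)$ exceeds $t(x)+\theta/2$, and $Z_i=-1$ otherwise.
   - On tails, set $Z_i=-1$ if a fresh $G^\circ(x,\hat a)$ exceeds $t(x)+\theta/2$, and $Z_i=1$ otherwise.
5. If $\sum_iZ_i\ge n/2$, return $\hat a$.
6. *Compensation.* Otherwise, return an action drawn from
$$\frac{\tfrac12\beta(x,\cdot)+\tfrac12\mathbf 1_b-u\,\mathbf 1_{\hat a}}{1-u}.$$

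Hoeffding's inequality and (5) give $u\le e^{-n/8}\le\eta/2$, so line 6 defines a probability distribution. That line takes back exactly the probability that line 5 would give to $\hat a$ by chance.

### 3.2 Complexity

A call uses at most $3N(Kn_1+n)+1$ simulations. For a universal constant $C$, this is at most

$$CN\left(K\ln\frac{KH}\delta+d\ln\frac N\eta\right).\tag{6}$$

The bound holds on every run. It involves neither $L$, nor $|S|$, nor the transition probabilities. Below, $C_D$ denotes a constant depending only on $D$.

### 3.3 Theoretical Analysis

The first theorem shows that safety and near-optimality hold together at a finite budget. Complete proofs are in Appendix A.

**Theorem 3.1.** *PC-SPIBB has budget at most (6), and its policy $\pi$ belongs to $\Pi_0$. In every state $s$:*

1. *$V^\pi(s)\ge V^{\pi_0}(s)$, with strict inequality unless $V^{\pi_0}(s)=V^\star(s)$;*
2. *$V^\star(s)-V^\pi(s)\le\epsilon$;*
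3. *$V^\star(s)-V^\pi(s)\le\delta$ if $\epsilon<\eta\Delta$.*

*Proof (sketch).* A weighted sum $W(x)$ of squared advantages measures how far the instance is from one in which all actions tie. If the candidate is not clearly good, the net weight it receives after compensation is a very small multiple of $\sqrt{W(x)}$. The harm from playing it is also of order $\sqrt{W(x)}$. The fallback gains a multiple of $W(x)$, which covers the product. When the available gain is large, the test accepts with high probability. See Appendix A.3. □

The second theorem expresses the guarantee in terms of the budget, for comparison with (1).

**Theorem 3.2.** *For all $D,K,\eta$ and every $m\ge1$, there is a planner with budget $m$ that is exactly safe on every depth-$D$ instance and satisfies*

$$V^\star-V^\pi\le\epsilon_m:=C_D\sqrt{\frac{K^{D-1}\,(K+\ln(1/\eta))\,\ln^{3D+2}(2Km)}m}.$$

*Without knowing $\Delta$, it also satisfies $V^\star-V^\pi\le m^{-\ln m}$ whenever $\epsilon_m<\eta\Delta$.*

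*Proof (sketch).* Invert (6), and use only the fallback when $\epsilon_m>1$. See Appendix A.4. □

The third theorem gives the trade-off between budget, accuracy and safety. Let $m^\star(\epsilon,\zeta)$ be the least budget of a planner that is $\epsilon$-optimal and $\zeta$-safe on all depth-$D$ instances with parameters $K$ and $\eta$.

**Theorem 3.3.** *Let $D,K\ge2$, $0<\eta\le1/K$, $0<\epsilon\le1/128$ and $0\le\zeta\le\epsilon$. Put*

$$\Gamma=\frac{K^{D-1}}{\epsilon^2}\left(K+\ln\frac1{\max\{\eta,\zeta/\epsilon\}}\right).$$

*For a universal constant $c_0>0$,*

$$c_0\,\Gamma\le m^\star(\epsilon,\zeta)\le C_D\,\Gamma\,\ln^{3D+1}(K/\epsilon).$$

*Proof (sketch).* The upper bound follows from PC-SPIBB and a variant without compensation. In the lower bound, an action of baseline probability $\eta$ leads to a random subtree, which may hide one good leaf. Safety requires estimating the fraction of such subtrees with high confidence. Each simulation provides only $O(\epsilon^2/K^{D-1})$ information about that fraction. See Appendices A.4 and A.5. □

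The ratio between the two bounds depends on neither $\eta$ nor $\zeta$. The cost of safety therefore grows logarithmically as the tolerance $\zeta$ falls from $\epsilon$ to $\eta\epsilon$, and then stops growing, even at $\zeta=0$.

Finally, exact safety cannot be obtained from a better analysis of the original planner.

**Proposition 3.4.** *For all $D,m\ge1$ and $K\ge2$, there are a depth-$D$ tree and a baseline with $\eta=1/(8DK)$ on which MCTS-SPIBB, with $m$ simulations and uniform rollouts, loses at least $\frac1{40}\min\{1,\sqrt{K^D/m}\}$ relative to the baseline.*

## 4 Discussion

**Comparison with (1).** Our theorems bound the loss of the executed policy, whereas (1) bounds the bias of a value estimate. They give a bias bound too. The payoff of one simulated episode of our planner costs at most $Dm+1$ simulations, and its bias as an estimate of $V^\star$ is exactly the loss in Theorem 3.2. If a lower bound on $\Delta$ is known, Theorem 3.1(3) makes this loss exponentially small in $m$.

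**Long horizons.** Under discounting, $d=\lceil H\ln(16H/\epsilon)\rceil$ suffices, so (6) is polynomial in $1/\epsilon$ for fixed $\gamma$ and $K$. At depth $D$, if $p(s)\le p$ everywhere, a union bound gives $\omega_d\le(eDp/d)^d$. Then $d=O(Dp+\ln(2D/\epsilon))$ suffices. The exponent is thus governed by the number of free decisions.

**The true environment.** Our guarantees concern expected return in the estimated model, including the planner's randomness. Suppose a statistical bound ensures that, for all $\pi\in\Pi_0$, the true improvement over $\pi_0$ is at least the model improvement minus $\zeta_0$. Then our planner loses at most $\zeta_0$ in the true environment, at every budget. We do not improve $\zeta_0$ itself.

## 5 Related Work

The closest topics are safe policy improvement, Monte Carlo planning, and exact guarantees from noisy samples.

### 5.1 Safe Policy Improvement

Thomas et al. (2015) select a candidate and then test it, with a positive failure probability. Wienhöft et al. (2023) and Engelen et al. (2026) tighten the statistical term of SPIBB, which is separate from the planning error studied here. The coin that separates bootstrapped from free actions comes from MCTS-SPIBB (Castellini et al. 2023).

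The improvement guarantees for choice-function search (Issakkimuthu et al. 2020) and Gumbel search (Danihelka et al. 2022) are exact when the relevant expectations or action values are computed exactly. Ours includes the sampling noise.

### 5.2 Monte Carlo Planning

Sparse sampling (Kearns et al. 2002) gives budgets independent of the state space, together with a lower bound exponential in the horizon. BRUE (Feldman and Domshlak 2014) has exponentially small simple regret on fixed instances. Shah et al. (2020) identify a gap in the classical UCT analysis, on which (1) builds, and obtain polynomial rates with a different bonus. We do not use that classical analysis.

Our estimator adapts multilevel methods for Bellman equations and nested expectations (Giles 2008; Beck et al. 2023; Syed and Wang 2023; Sun et al. 2026). A related recursion using high moments appears in arXiv:2612.32437. We do not claim the estimator as a contribution. To our knowledge, none of these methods is exactly safe, and the budget required for exact safety had not been determined.

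### 5.3 Exact Guarantees from Noisy Samples

Line 3 of Algorithm 1 is the learning rule of Cross (1973), whose improvement in expectation is classical (Börgers et al. 2004). Applied once, it does not approach the optimum. Dughmi et al. (2017) use Bernoulli factories to obtain exact incentive guarantees from samples in one-stage problems.

Our probes use potential-based shaping (Ng et al. 1999), and our calibration is in the spirit of exact randomization tests. The proof of Theorem 3.3 uses a direct-sum argument in the style of Bar-Yossef et al. (2004).

## 6 Conclusion and Future Work

An online planner can keep the in-model safety of SPIBB at every budget while converging at a nearly optimal rate. At fixed depth, exact safety replaces the factor $K^D$ in the budget with $K^{D-1}(K+\ln(1/\eta))$, and this is unavoidable.

The results are theoretical, and the constants are large. Future work includes *i)* closing the logarithmic gap in Theorem 3.3, whose exponent grows with $D$; *ii)* matching bounds under discounting; and *iii)* combining the calibrated test with practical tree search.

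## References

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. "An information statistics approach to data stream and communication complexity." *JCSS*, 68.

C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. 2023. "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems." arXiv:2303.03390.

F. Bianchi, A. Castellini, E. Zorzi, T. D. Simão, M. T. J. Spaan, and A. Farinelli. 2025. "Scaling Safe Policy Improvement: Monte Carlo Tree Search and Policy Iteration Strategies." *JAIR*, 84, Article 22.

T. Börgers, A. J. Morales, and R. Sarin. 2004. "Expedient and Monotone Learning Rules." *Econometrica*, 72.

A. Castellini, F. Bianchi, E. Zorzi, T. D. Simão, A. Farinelli, and M. T. J. Spaan. 2023. "Scalable Safe Policy Improvement via Monte Carlo Tree Search." *ICML*.

J. G. Cross. 1973. "A Stochastic Learning Model of Economic Behavior." *Quarterly Journal of Economics*, 87.

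I. Danihelka, A. Guez, J. Schrittwieser, and D. Silver. 2022. "Policy improvement by planning with Gumbel." *ICLR*.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. 2017. "Bernoulli Factories and Black-Box Reductions in Mechanism Design." *STOC*.

K. Engelen, M. Suilen, T. D. Simão, N. Jansen, F. A. Oliehoek, and G. A. Pérez. 2026. "Safe Policy Improvement From Abstracted Observations: Reliable Offline Reinforcement Learning at Scale." arXiv:2612.34767.

Z. Feldman and C. Domshlak. 2014. "Simple Regret Optimization in Online Planning for Markov Decision Processes." *JAIR*, 51.

M. B. Giles. 2008. "Multilevel Monte Carlo Path Simulation." *Operations Research*, 56.

M. Issakkimuthu, A. Fern, and P. Tadepalli. 2020. "The Choice Function Framework for Online Policy Improvement." *AAAI*.

M. Kearns, Y. Mansour, and A. Y. Ng. 2002. "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes." *Machine Learning*, 49.

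R. Laroche, P. Trichelair, and R. Tachet des Combes. 2019. "Safe Policy Improvement with Baseline Bootstrapping." *ICML*.

A. Y. Ng, D. Harada, and S. Russell. 1999. "Policy Invariance Under Reward Transformations." *ICML*.

E. Rio. 2009. "Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions." *Journal of Theoretical Probability*, 22.

D. Shah, Q. Xie, and Z. Xu. 2020. "Non-Asymptotic Analysis of Monte Carlo Tree Search." *SIGMETRICS*.

Y. Sun, G. Wang, and J. Blanchet. 2026. "Optimal Quantum Speedups for Repeatedly Nested Expectation Estimation." arXiv:2602.08120.

Y. Syed and G. Wang. 2023. "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations." *ICML*.

P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. 2015. "High Confidence Policy Improvement." *ICML*.

A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

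"When Does Noise Make Optimal Planning Easier?" 2026. arXiv:2612.32437.

P. Wienhöft, M. Suilen, T. D. Simão, C. Dubslaff, C. Baier, and N. Jansen. 2023. "More for Less: Safe Policy Improvement with Stronger Performance Guarantees." *IJCAI*.

## A Theoretical Analysis: Full Version

### A.1 Notation and Preliminary Facts

Let $X=\{x:p(x)>0\}$. A policy $\pi\in\Pi_0$ is determined by the distributions $\sigma(x,\cdot)$ that it uses at free decisions. Let $P(y\mid x,a)$ be the probability that the next free decision after $(x,a)$ occurs at $y$. This substochastic kernel does not depend on $\sigma$.

For $f:X\to\mathbb R$, set $f(\bot)=0$ and write

$$Pf(x,a)=\sum_yP(y\mid x,a)f(y),\qquad P^\sigma f(x)=\sum_a\sigma(x,a)Pf(x,a).$$

By (2), $\tau$ is a nonnegative supermartingale along an episode. Optional stopping after the first step gives $P\tau(x,a)\le\tau(x)-1$. In particular, $P^\sigma\tau\le(1-1/H)\tau$, so the powers of $P^\sigma$ tend to zero.

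Define the gain of $\sigma$ by $f^\sigma(x)=\sum_a\sigma(x,a)Q^\pi(x,a)-v^0(x)$. All policies in $\Pi_0$ behave alike between free decisions, so $Q^\pi-Q^{\pi_0}=Pf^\sigma$. Hence $f^\sigma$ is the unique fixed point of the monotone operator

$$\mathcal T^\sigma f(x)=\sum_a\sigma(x,a)\big(\alpha(x,a)+Pf(x,a)\big).$$

The optimal gain $g(x)=\max_ag(x,a)$ satisfies

$$g(x,a)=\alpha(x,a)+Pg(x,a),\qquad0\le g(x)\le1,\qquad0\le g(x)-g(x,a)\le1.$$

Let $P_0(\cdot\mid s)$ be the subprobability law of the state of the first free decision from $s$. Then

$$V^\pi-V^{\pi_0}=P_0f^\sigma,\qquad V^\star-V^{\pi_0}=P_0g.\tag{7}$$

**Lemma A.1 (Comparison).** *If $\mathcal T^\sigma U\ge U-r$ for a constant $r\ge0$, then $f^\sigma\ge U-rH$.*

*Proof.* The function $U'=U-r\tau$ satisfies $\mathcal T^\sigma U'\ge U-r-r(\tau-1)=U'$. Its iterates under $\mathcal T^\sigma$ therefore increase, and they converge to $f^\sigma$. □

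Define $\psi(x)=\sum_a\beta(x,a)\alpha(x,a)^2$, and let $W\ge0$ solve

$$W=\psi+\tfrac14P^\beta W.$$

Since $\psi$ is the variance of a $[0,1]$-valued variable, $\psi\le1/4$ and $W\le1/3$. Since $\beta\ge\eta$,

$$\alpha(x,a)^2\le W(x)/\eta,\qquad PW(x,a)\le4W(x)/\eta.\tag{8}$$

Besides Hoeffding's inequality, we use the following standard results.

**Fact A.2.**

*(a)* (Rio 2009.) For independent centered variables and $\kappa\ge2$,
$$\Big\|\sum_iX_i\Big\|_\kappa^2\le(\kappa-1)\sum_i\|X_i\|_\kappa^2.$$

*(b)* (See Tsybakov 2009, Chapter 2.) For probability measures $\mathbb P,\mathbb Q$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},$$
$$\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le\chi^2(\mathbb P\|\mathbb Q).$$
Moreover, KL is jointly convex. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$ for every event $E$.

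### A.2 The Estimator and Its Placebo

**Lemma A.3 (Accuracy and cost).** *Each of the events*

$$|G(x,a)-g(x,a)|\le\theta/8,\qquad|G^\circ(x,a)|\le\theta/8$$

*has probability at least $15/16$. For a sufficiently large universal $C_0$, each run makes at most $N$ probes.*

*Proof.* Define $g_0=0$, $g_h(x,a)=\alpha(x,a)+Pg_{h-1}(x,a)$ and $g_h(x)=\max_ag_h(x,a)$. Since $\max_a\alpha(x,a)\ge0$, induction gives $0\le g_h(x)\le g(x)\le1$.

Let $\omega_0(x)=1$ and $\omega_h(x)=\max_aP\omega_{h-1}(x,a)$, so that the number $\omega_d$ of Section 2.2 is $\max_x\omega_d(x)$. Another induction gives $0\le g(x,a)-g_h(x,a)\le\omega_h(x)$. Thus $|g(x,a)-g_d(x,a)|\le\theta/16$.

*Accuracy.* We prove by induction on $h$ that, for all $x$ and $a$,

$$\|\hat g_{h,k}(x)-g_h(x)\|_\kappa\le2^{-k},\qquad\|\hat g_{h,k}(x,a)-g_h(x,a)\|_\kappa\le2^{-k-1}.$$

The second bound is asserted for $h,k\ge1$. The first is immediate if $h=0$ or $k=0$.

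Let $h,k\ge1$. The expectations in (3) telescope to $\alpha(x,a)+\mathbb E\hat g_{h-1,k+2}(y)$, so the bias is at most $2^{-k-2}$. The induction hypothesis gives $\|\Xi_{j,i}\|_\kappa\le3\cdot2^{-j}$ for $j\ge1$, and this also holds for $j=0$. Centering at most doubles the norm. By Fact A.2(a), the squared norm of the centered estimator is at most

$$36\kappa\sum_{j=0}^{k+2}\frac{4^{-j}}{n_{k,j}}\le\frac\xi2\,4^{-k-2}\sum_{i\ge0}\rho^{-i}\le4^{-k-2}.$$

Adding the bias proves the second bound. Taking a maximum over at most $K$ actions costs a factor $K^{1/\kappa}\le2$, which proves the first.

Since $2^{-k_0-1}\le\theta/64$ and $\kappa\ge2$, Chebyshev's inequality gives $|G(x,a)-g_d(x,a)|\le\theta/16$ with probability at least $15/16$. For placebo probes, the same proof applies with $\alpha$ and all $g_h$ replaced by zero.

*Cost.* Put $B=2^{17}\kappa/\xi^2$. Since $\rho\le2$,

$$\sum_{j=0}^{k+2}n_{k,j}(4\rho^2)^j\le\frac{144\kappa}\xi(4\rho^2)^{k+2}\sum_{i\ge0}\rho^{-i}\le B(4\rho^2)^k.$$

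We claim that $\hat g_{h,k}(x,a)$ makes at most $b_h(4\rho^2)^k$ probes, where $b_h=(3K)^{h-1}B^h$. For $h=1$, each $\Xi_{j,i}$ costs one probe. For $h\ge2$, it costs at most

$$1+2Kb_{h-1}(4\rho^2)^j\le3Kb_{h-1}(4\rho^2)^j.$$

Summing over $i$ and $j$ proves the claim. Finally, $4^{k_0}\le(64/\theta)^2$, $\rho^{2k_0}\le e^{2d}$ and $1/\xi\le7(1+\ln(H/\epsilon)/d)$. These bounds give (4). □

The next lemma shows that the search and its placebo have nearly the same law when $W$ is small. Only the logarithm of its large prefactor enters the budget.

**Lemma A.4 (Placebo comparison).** *The laws of $G(x,a)$ and $G^\circ(x,a)$ are within total variation distance $(2N/\eta)^d\sqrt{W(x)}$.*

*Proof.* Let $\phi=\sqrt W$. By (8), Jensen's inequality and $\eta\le1$,

$$|\alpha(y,b)|\le\phi(y)/\eta,\qquad P\phi(y,b)\le2\phi(y)/\eta.$$

Consider the placebo run. Its probes occur at recursion depths $0,\dots,d-1$. Let $\Phi_j$ be the sum of $\phi(y)$ over all probes of pairs $(y,b)$ at depth $j$. Let $\Phi'_j$ be the sum of $\phi$ over the states that those probes return.

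Conditioning just before each probe gives $\mathbb E\Phi'_j\le(2/\eta)\mathbb E\Phi_j$. Every probe at depth $j+1$ starts at a state returned at depth $j$, and there are at most $N$ probes. Hence $\Phi_{j+1}\le N\Phi'_j$. Together with $\Phi_0\le N\phi(x)$, this gives

$$\mathbb E\Phi_j\le N(2N/\eta)^j\phi(x).$$

Now couple the two runs until they first disagree. At a probe of $(y,b)$, the returned states can be made equal, while the signs differ with probability $|\alpha(y,b)|/2$. The probability of any disagreement is therefore at most

$$\frac1{2\eta}\sum_{j<d}\mathbb E\Phi_j\le\frac14\sum_{j=1}^d(2N/\eta)^j\phi(x)\le(2N/\eta)^d\phi(x).\qquad\square$$

### A.3 Safety and Convergence

Let $F(z)$ be the probability that $n$ independent signs of mean $z$ sum to at least $n/2$. Then $F$ is nondecreasing and $F(0)=u$. Hoeffding's inequality gives

$$F(z)\le e^{-n/11}\ \text{ for }z\le\tfrac1{16},\qquad F(z)\ge1-e^{-n/15}\ \text{ for }z\ge\tfrac78.\tag{9}$$

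Put $\lambda(z)=(F(z)-u)/(1-u)$. Note that $\lambda\le1$, and that $\lambda(z)\ge0$ for $z\ge0$.

**Lemma A.5 (Flatness).** *If $|z|\le1/16$, then $|\lambda(z)|\le32e^{-n/15}|z|$.*

*Proof.* Let $\Sigma$ be the sum of the first $n-1$ signs. Differentiating with respect to the mean of each sign gives

$$F'(z)=\tfrac n2\,\mathbb P\big(\tfrac n2-1\le\Sigma<\tfrac n2+1\big).$$

Also $F(z)\ge\frac{1+z}2\,\mathbb P(\Sigma\ge\frac n2-1)$. By (9), on $[-\frac1{16},\frac1{16}]$ we therefore have

$$F'(z)\le\frac{nF(z)}{1+z}\le\tfrac{16}{15}\,ne^{-n/11}.$$

The claim follows from $1-u\ge3/4$ and $ne^{-n/11}\le16e^{-n/15}$. □

**Proof of Theorem 3.1.** The budget was counted in Section 3.2, and line 1 ensures $\pi\in\Pi_0$. Let $\sigma$ be the law of lines 2–6. Put $c=\theta/4$ and

$$U=\max\{cW,\ g-\theta\tau\}.$$

We show that $\mathcal T^\sigma U\ge U$. Fix $x$, write $t=t(x)$, and let $q(a)=\alpha(x,a)+PU(x,a)$. The two branches of $U$ give

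$$q(a)\ge q_0(a):=\alpha(x,a)+cPW(x,a),\qquad q(a)\ge g(x,a)-t.\tag{10}$$

*Step 1: the law of the output.* In line 3,

$$\mathbb P(b=a)=\beta(x,a)Q^{\pi_0}(x,a)+(1-v^0(x))\beta(x,a)=\beta(x,a)(1+\alpha(x,a)).$$

The mean of $\frac12\beta(x,\cdot)+\frac12\mathbf 1_b$ is therefore $\tilde\beta(a)=\beta(x,a)(1+\alpha(x,a)/2)$. We have $\sum_a\beta(x,a)\alpha(x,a)=0$, $\tilde\beta\ge\beta(x,\cdot)/2$ and $c\le1/4$. Hence

$$\langle\tilde\beta,q_0\rangle\ge\tfrac12\psi(x)+\tfrac c2P^\beta W(x)\ge2cW(x).\tag{11}$$

Condition on $\hat a=a$. The $Z_i$ are independent of each other and of $b$, and have mean

$$z_a=\mathbb P\big(G(x,a)>t+\theta/2\big)-\mathbb P\big(G^\circ(x,a)>t+\theta/2\big).$$

Since $t\ge0$, Lemma A.3 gives $z_a\ge-1/16$, as well as

$$g(x,a)\le t+\tfrac\theta4\ \Rightarrow\ z_a\le\tfrac1{16},\qquad g(x,a)\ge t+\tfrac{3\theta}4\ \Rightarrow\ z_a\ge\tfrac78.\tag{12}$$

With $\lambda_a=\lambda(z_a)$, the conditional law of the output is

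$$\sigma_a=F(z_a)\mathbf 1_a+(1-F(z_a))\frac{\tilde\beta-u\mathbf 1_a}{1-u}=(1-\lambda_a)\tilde\beta+\lambda_a\mathbf 1_a.$$

This is a probability vector even when $\lambda_a<0$.

*Step 2: every candidate satisfies $\langle\sigma_a,q\rangle\ge cW(x)$.*

Suppose first that $z_a>1/16$. Then $\lambda_a\in[0,1]$. By (10) and (12), $q(a)>\theta/4\ge cW(x)$. By (10) and (11), $\langle\tilde\beta,q\rangle\ge2cW(x)$. The claim follows by averaging.

Otherwise $|z_a|\le1/16$. Lemmas A.4 and A.5, Equation (5) and $\delta/H\le\theta/2$ give

$$|\lambda_a|\le32e^{-n/15}(2N/\eta)^d\sqrt{W(x)}\le\frac{\eta\theta}{12}\sqrt{W(x)}.$$

By (8), $4c\le1$ and $W\le1$, we have $|q_0(a)|\le2\sqrt{W(x)}/\eta$. Since $\sigma_a\ge0$ and $1-\lambda_a\ge0$, Equations (10) and (11) yield

$$\begin{aligned}
\langle\sigma_a,q\rangle\ge\langle\sigma_a,q_0\rangle&\ge2cW(x)-|\lambda_a|\left(2cW(x)+\frac{2\sqrt{W(x)}}\eta\right)\\
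&\ge2cW(x)-\frac{3|\lambda_a|\sqrt{W(x)}}\eta\ \ge\ cW(x).
\end{aligned}$$

Averaging over the candidate gives $\mathcal T^\sigma U(x)\ge cW(x)$. This settles every state with $g(x)\le\theta\tau(x)$.

*Step 3: states with $g(x)>\theta\tau(x)=t+\theta$.* By Lemma A.3 and Hoeffding's inequality, each median in line 2 has error above $\theta/8$ with probability at most

$$e^{-2n_1(7/16)^2}\le\frac\delta{2KH}.$$

If all medians are accurate, then $g(x,\hat a)\ge g(x)-\theta/4>t+3\theta/4$. By (9) and (12), the test then rejects with probability at most $e^{-n/15}\le\delta/(2H)$. Thus the output $a$ satisfies

$$\mathbb P\big(g(x,a)\ge g(x)-\theta/4\big)\ge1-\delta/H.\tag{13}$$

All gaps are at most $1$, so (10) gives

$$\mathcal T^\sigma U(x)\ge g(x)-\theta/4-\delta/H-t\ge g(x)-\theta\tau(x).$$

*Step 4: conclusions.* Steps 2 and 3 show that $\mathcal T^\sigma U\ge U$. By Lemma A.1,

$$f^\sigma\ge\max\{cW,\ g-\epsilon\}.$$

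By (7), the planner is exactly safe and $\epsilon$-optimal.

By (8), the set $\{W=0\}$ is closed under $P$, and $\alpha$ vanishes on it. Therefore $g=0$ on this set. So $P_0g(s)>0$ implies $P_0W(s)>0$, which gives strict improvement.

Finally, let $\epsilon<\eta\Delta$. We have $\sum_a\beta(x,a)g(x,a)=P^\beta g(x)\ge0$. If $x$ has a suboptimal free action, it follows that

$$g(x)\ge\sum_a\beta(x,a)\big(g(x)-g(x,a)\big)\ge\eta\Delta>\theta\tau(x).$$

Then (13) applies. Since $\theta/4<\Delta$, the output is optimal with probability at least $1-\delta/H$. At all other states it is always optimal. Hence $\mathcal T^\sigma g\ge g-\delta/H$, and Lemma A.1 and (7) prove part 3. □

### A.4 Upper Bounds on the Budget

At depth $D$ we take $d=H=D$. Equation (4) then gives

$$N=O_D\big(K^{D-1}\epsilon^{-2}\ln^{3D}(2K/\epsilon)\big),\qquad\ln N=O_D(\ln(2K/\epsilon)).\tag{14}$$

**Proof of Theorem 3.2.** If $\epsilon_m>1$, make free decisions with law $\tilde\beta$, which takes one simulation. Inequality (11) with $c=1/4$ and Lemma A.1 give exact safety. The loss bound is trivial.

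Otherwise, run PC-SPIBB with $\epsilon=\epsilon_m$ and $\delta=\frac12\min\{\epsilon_m,m^{-\ln m}\}$. For $C_D\ge1$ we have $\epsilon_m\ge m^{-1/2}$. By (6) and (14), the budget is at most

$$C'_D\,K^{D-1}\epsilon_m^{-2}\big(K+\ln(1/\eta)\big)\ln^{3D+2}(2Km)=\frac{C'_D}{C_D^2}\,m,$$

where $C'_D$ does not depend on $C_D$. Choose $C_D^2\ge C'_D$ and apply Theorem 3.1. □

**Proof of the upper bound in Theorem 3.3.** If $\zeta/\epsilon\le\eta$, use Theorem 3.1 with $\delta=\epsilon/2$, together with (14).

Otherwise $\zeta>0$. Run Algorithm 1 with accuracy $\epsilon/2$ and $\delta=\epsilon/4$, with two changes: take $n=\lceil15\ln(8H/\zeta)\rceil$, and draw from $\beta(x,\cdot)$ in line 6. By (14), this variant has the required budget.

Let $U=\max\{0,g-\theta\tau\}$, where now $\theta=\epsilon/(2H)$, and define $q$ as before. Then $q\ge-1$ and $\langle\beta(x,\cdot),q\rangle\ge0$. A candidate with $g(x,a)>t+\theta/4$ has $q(a)>0$. By (9) and (12), any other candidate passes the test with probability at most $\zeta/(8H)$. Thus $\mathcal T^\sigma U\ge-\zeta/(8H)$ everywhere.

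Step 3 still applies, because $e^{-n/15}\le\delta/(2H)$. Hence $\mathcal T^\sigma U\ge U-\zeta/(8H)$, and Lemma A.1 gives $f^\sigma\ge U-\zeta/8$. By (7), the planner is $\zeta$-safe and $\epsilon$-optimal. □

### A.5 Lower Bounds

All actions in this section are free. A *leaf* is a state-action pair in the last layer. Its payoff is Bernoulli with mean $1/2$, or with mean $1/2+\nu$ if it is *marked*, where $0<\nu\le1/4$. We have

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\nu)\big)=-\tfrac12\ln(1-4\nu^2)\le\tfrac83\nu^2.$$

Consider the transcript of one call of a planner, including its internal randomness. By the chain rule, if two instances differ only in that leaf $\ell$ is marked in the second, their transcript laws satisfy

$$\mathrm{KL}(\mathbb P\|\mathbb P_\ell)\le\tfrac83\nu^2\,\mathbb E[\text{number of payoffs drawn from }\ell].\tag{15}$$

The next lemma is the standard hidden-leaf argument.

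**Lemma A.6.** *Consider a complete $K$-ary tree of depth $D$ with one marked leaf. Suppose that the planner's behavior depends on the position of this leaf only through the observed payoffs. If $m\le K^D/(25\nu^2)$, then for some position it returns the correct root action with probability less than $3/4$.*

*Proof.* Average over the $K^D$ positions $\ell$. On the unmarked tree, the planner returns the action leading to $\ell$ with average probability $1/K\le1/2$. By (15), Fact A.2(b) and Jensen's inequality, marking $\ell$ raises this average by at most $\sqrt{4m\nu^2/(3K^D)}<1/4$. □

**Proof of Proposition 3.4.** When all actions are free, MCTS-SPIBB with uniform rollouts does not use $\pi_0$. Apply Lemma A.6 with $\nu=\frac15\min\{1,\sqrt{K^D/m}\}$. For some marked leaf, the root value of its policy is at most $1/2+3\nu/4$.

At each state on the path to that leaf, let the baseline give probability $1/(8DK)$ to each wrong action. Let it be uniform elsewhere. It reaches the leaf with probability at least $7/8$, so its value is at least $1/2+7\nu/8$. The difference is at least $\nu/8$. □

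**Proof of the lower bound in Theorem 3.3.** Fix an $\epsilon$-optimal, $\zeta$-safe planner with budget $m$. With a uniform baseline and $\nu=4\epsilon$, it must return the correct root action in Lemma A.6 with probability at least $3/4$. Hence

$$m>\frac{K^D}{400\epsilon^2}.\tag{16}$$

*Construction.* Now put $\nu=32\epsilon$ and $\mu=\max\{\eta,\zeta/\epsilon\}$. The root has two actions.

- Action $a_1$ has baseline probability $1-\eta$ and ends the episode with payoff $1/2+\nu/2$.
- Action $a_2$ has baseline probability $\eta$ and leads to one of $J$ subtrees, chosen uniformly.

Each subtree is a complete $K$-ary tree of depth $D-1$ with a uniform baseline. It is either *empty*, with no marked leaf, or *marked*, with one uniformly placed marked leaf.

Let $\mathbb P_+$ and $\mathbb P_-$ describe a call at the root when the subtrees are marked independently with probability $3/4$ and $1/4$, respectively. Divergences below are between transcript laws.

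*What the planner must do.* Fix an instance. Let $\varphi$ be its fraction of marked subtrees, and let $w$ be the probability that the planner returns $a_2$.

If $\varphi\le3/8$, then at the root

$$V^\pi\le\tfrac12+\tfrac\nu2-\tfrac{w\nu}8,\qquad V^{\pi_0}\ge\tfrac12+\tfrac\nu2-\tfrac{\eta\nu}2.$$

Safety forces $w\le4\eta+8\zeta/\nu\le17\mu/4$. If $\varphi\ge5/8$, the loss is at least $(1-w)\nu/8$, so $\epsilon$-optimality forces $w\ge3/4$.

By the law of large numbers, we can choose $J$ so that $\mathbb P_-(\varphi>3/8)$ and $\mathbb P_+(\varphi<5/8)$ are both at most $\mu/4$. Then $\mathbb P_-(a_2)\le5\mu$ and $\mathbb P_+(a_2)\ge1/2$. Fact A.2(b) gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge\tfrac12\ln\frac1{20\mu}.\tag{17}$$

*What the planner can learn.* Let $\mathcal L_j$ be the likelihood ratio of the payoffs observed in subtree $j$, for marked against empty, averaged over the position of the mark. The factors of the transcript likelihood that come from the planner and the transitions are the same in all instances. Since the priors are products,

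$$\frac{d\mathbb P_+}{d\mathbb P_-}=\prod_{j=1}^J\frac{1+3\mathcal L_j}{3+\mathcal L_j}.$$

Let $\mathbb P_j^0$ and $\mathbb P_j^1$ be $\mathbb P_+$ conditioned on subtree $j$ being empty and marked, respectively. Then $d\mathbb P_j^1/d\mathbb P_j^0=\mathcal L_j$. By Fact A.2(b),

$$\begin{aligned}
\mathbb E_+\ln\frac{1+3\mathcal L_j}{3+\mathcal L_j}&=\mathrm{KL}\big(\tfrac14\mathbb P_j^0+\tfrac34\mathbb P_j^1\,\big\|\,\tfrac34\mathbb P_j^0+\tfrac14\mathbb P_j^1\big)\\
&\le\mathbb E_j^0\frac{(\mathcal L_j-1)^2}{3+\mathcal L_j}\le\tfrac43\,\mathbb E_j^0\big(\sqrt{\mathcal L_j}-1\big)^2\le\tfrac43\,\mathrm{KL}(\mathbb P_j^0\|\mathbb P_j^1).
\end{aligned}$$

The middle inequality uses $(\sqrt r+1)^2\le\frac43(r+3)$ for $r\ge0$, which follows from Cauchy–Schwarz.

Let $m_j$ count the payoffs drawn in subtree $j$. Apply joint convexity, averaging over the other subtrees and over the position of the mark in subtree $j$. By (15),

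$$\mathrm{KL}(\mathbb P_j^0\|\mathbb P_j^1)\le\frac{8\nu^2}{3K^{D-1}}\,\mathbb E_j^0m_j.$$

Subtree $j$ is empty with probability $1/4$ under $\mathbb P_+$, so $\mathbb E_j^0m_j\le4\,\mathbb E_+m_j$. Summing over $j$ and using $\sum_jm_j\le m$ gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{15\,m\nu^2}{K^{D-1}}.$$

Together with (17), this shows that

$$m\ge\frac{K^{D-1}}{30\,(32\epsilon)^2}\ln\frac1{20\mu}.\tag{18}$$

Finally, $K+\ln(1/\mu)\le3K+\ln(1/(20\mu))$, so (16) and (18) give $m\ge c_0\Gamma$. □
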